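\documentclass[times, authoryear, 12pt]{elsarticle}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of Asymptotic Normality for M-Estimates in
Approximately Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Minimax robust designs for M-estimation rest on a theorem of Hu and Wiens,
which gives the limiting distribution of the estimate when the fitted response
is only approximately correct. We derive this theorem from one elementary
inequality, one Taylor expansion and the Central Limit Theorem. The inequality
bounds the distance from the estimate to its linear approximation in terms of
the linearization error at a single point, and this point is bounded in
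probability by construction. There is thus no need for a proof of consistency,
a convexity lemma or a fixed point theorem. The designs need not converge, and
the parameter space need not be compact. A few more lines cover any consistent
estimate of scale.
\end{abstract}

\begin{keyword}
asymptotics \sep M-estimation \sep misspecified model \sep monotone score \sep
regression design.
\end{keyword}
\end{frontmatter}

\section{Introduction and summary}\label{sec:intro}

To choose a design that guards against an incorrect response function, one must
know the bias and variance of the estimate to be used. For Least Squares
(\textsc{ls}) these are explicit; for M-estimation one turns to asymptotics.
\citet[Theorem 1]{hw26} showed that, when the model error is of order
$n^{-1/2}$, an M-estimate is asymptotically normal with the bias of the
\textsc{ls} estimate and a multiple of its covariance matrix. Their proof
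passes through a uniform law of large numbers on a compact parameter space,
then consistency, then $\sqrt{n}$-consistency, and then a further expansion.

The subject has a long history. \citet{ym79} treated monotone scores in the
exactly linear model, \citet{s85} estimated regression and scale jointly, and
\citet{w96} allowed for an approximately linear response. The shortest earlier
route that we know to a theorem of this kind is the convexity method of
\citet{p91} and \citet{hp93}; see \citet{b25} for recent developments.
\citet{k18} gave an alternative based on Banach's fixed point theorem.

In this article we give a more direct proof, by combining two ideas from the
literature. From Pollard and Hjort we take that of centring at the linear
approximation to the estimate. From \citet{vdg02,vdg07} we take that of
shrinking the estimate towards the centre, so that it becomes bounded. She
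shrinks towards a non-random target in order to obtain rates of convergence, as
do \citet{szf20}. Our observation is that if one shrinks towards the linear
approximation instead, then monotonicity of the score, used at the resulting
point alone, yields the full asymptotic representation.

In \S\ref{sec:asymptotics} we state the theorem, and in \S\ref{sec:scale} its
version with estimated scale. In \S\ref{sec:design} we recall the consequence
for design. The proof is compared with its predecessors in
\S\ref{sec:discussion}.

All proofs are collected in the Appendix. That of the main theorem consists of
Lemma \ref{lem:key} and \S\ref{app:main}, and the only limit theorem that it
quotes is that of Lindeberg and Feller.

\section{M-estimation under an approximate response}\label{sec:main}

\subsection{Asymptotic theory}\label{sec:asymptotics}

The setting is that of \citet{hw26}. There is a finite design space
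$\chi=\{\bs{x}_1,\dots,\bs{x}_N\}$, on which the mean response is
$\bs{f}^{\T}(\bs{x})\bs{\theta}_0+\tau(\bs{x})$ for a vector $\bs{f}$ of $p$
regressors. In an experiment with $n$ runs the model error $\tau$, which may
vary with $n$, belongs to the class $\Upsilon$ defined by
\begin{equation}
\sum_{i=1}^{N}\bs{f}(\bs{x}_i)\tau(\bs{x}_i)=\bs{0}_p,\qquad
\sum_{i=1}^{N}\tau^2(\bs{x}_i)\leq\kappa^2/n. \label{class}
\end{equation}
The design $\xi_n$ assigns $n\xi_n(\bs{x}_i)$ runs to $\bs{x}_i$. We number the
runs $k=1,\dots,n$, and write $\bs{f}_k$ and $\tau_k$ for the values of
$\bs{f}$ and $\tau$ in run $k$. The observations are then
\begin{equation*}
Y_k=\bs{f}_k^{\T}\bs{\theta}_0+\tau_k+\varepsilon_k,
\end{equation*}
where the $\varepsilon_k$ are independent copies of a symmetrically distributed
error $\varepsilon$ with finite variance. Put
\begin{equation*}
\bs{M}_n=\frac1n\sum_k\bs{f}_k\bs{f}_k^{\T},\qquad
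\bs{b}_n=\frac1n\sum_k\bs{f}_k\tau_k .
\end{equation*}

Given a score function $\psi$ and a scale $\sigma>0$, let
$\psi_\sigma(x)=\psi(x/\sigma)$. The M-estimate $\hat{\bs{\theta}}_n$ is any
measurable solution, in $\mathbb{R}^p$, of
\begin{equation}
\sum_k\psi_\sigma\big(Y_k-\bs{f}_k^{\T}\hat{\bs{\theta}}_n\big)\bs{f}_k
=\bs{0}_p. \label{meqn}
\end{equation}
With $a=E[\psi_\sigma'(\varepsilon)]$, the ratio
$\sigma_M^2=E[\psi_\sigma^2(\varepsilon)]/a^2$ is assumed to be defined and
finite, so that $a\neq0$. We write $ch_{\min}$ and $ch_{\max}$ for extreme
eigenvalues, and impose two conditions.

\begin{description}
\item[C1)] The score $\psi$ is odd, non-decreasing and twice differentiable,
with $m_1=\sup\psi_\sigma'<\infty$ and $m_2=\sup|\psi_\sigma''|<\infty$.

\item[C2)] The eigenvalues $ch_{\min}\bs{M}_n$ have a positive lower bound.
\end{description}

\begin{remark}
These are the first two conditions of \citet{hw26}. We do not need their third,
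that $\xi_n$ converge, nor the compactness assumed in their Lemma A.1. The
solution of (\ref{meqn}) need not be unique.
\end{remark}

\begin{theorem}\label{thm:main}
Assume C1) and C2), and let
$\bs{\Phi}_n=\sqrt{n}\bs{M}_n^{1/2}\big(\hat{\bs{\theta}}_n-\bs{\theta}_0
-\bs{M}_n^{-1}\bs{b}_n\big)$. Then as $n\rightarrow\infty$,
\begin{equation}
\bs{\Phi}_n=\frac{1}{a\sqrt{n}}\bs{M}_n^{-1/2}
\sum_k\psi_\sigma(\varepsilon_k)\bs{f}_k+O_p(n^{-1/2}) \label{represent}
\end{equation}
and
\begin{equation}
\bs{\Phi}_n\overset{d}{\longrightarrow}N\big(\bs{0}_p,\sigma_M^2\bs{I}_p\big).
\label{AN}
\end{equation}
\end{theorem}

\subsection{Estimation of scale}\label{sec:scale}

Conclusion (\ref{AN}) is Theorem 1 of \citet{hw26}. They too prove it for
(\ref{meqn}), and they refer to \citet{rs86} for the replacement of $\sigma$ by
an estimate. Since our inequality holds for every sample and every
non-decreasing score, we can make this replacement directly.

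\begin{theorem}\label{thm:scale}
Assume C1) and C2). Let $\hat{\sigma}_n>0$ tend to $\sigma$ in probability, and
let $\hat{\bs{\theta}}_n$ solve (\ref{meqn}) with $\hat{\sigma}_n$ in place of
$\sigma$. Then (\ref{represent}) holds with remainder $o_p(1)$, and (\ref{AN})
holds.
\end{theorem}

No rate of convergence is required of $\hat{\sigma}_n$, and it may be computed
jointly with $\hat{\bs{\theta}}_n$.

\subsection{Application to minimax design}\label{sec:design}

Let $\bs{F}_{N\times p}$ have rows $\bs{f}^{\T}(\bs{x}_i)$, let $\bs{\tau}$ have
elements $\tau(\bs{x}_i)$, and let $\bs{D}$ be diagonal with elements
$\xi_n(\bs{x}_i)$. When computed from the asymptotic mean and covariance in
(\ref{AN}), the integrated mean squared error of the predictions is, for
$\tau\in\Upsilon$,
\begin{equation*}
\text{\textsc{aimse}}(\xi_n|\tau)=\|\bs{\tau}\|^2
+\|\bs{F}\bs{M}_n^{-1}\bs{b}_n\|^2
+(\sigma_M^2/n)\,tr\,\bs{F}\bs{M}_n^{-1}\bs{F}^{\T}.
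\end{equation*}
Its maximum was found by \citet[Theorem 2]{hw26}. For completeness we include a
condensed form of their calculation.

\begin{theorem}\label{thm:loss}
Suppose that $N>p$ and that $\bs{M}_n$ is invertible. Let the columns of
$\bs{Q}$ be an orthonormal basis of the column space of $\bs{F}$, and put
$\bs{R}=\bs{Q}^{\T}\bs{D}\bs{Q}$ and
$\bs{U}=\bs{R}^{-1}\bs{Q}^{\T}\bs{D}^2\bs{Q}\bs{R}^{-1}$. Then
\begin{equation*}
n\max_{\tau\in\Upsilon}\text{\textnormal{\textsc{aimse}}}(\xi_n|\tau)
=\sigma_M^2\,tr\,\bs{R}^{-1}+\kappa^2ch_{\max}\bs{U}.
\end{equation*}
\end{theorem}

The score enters only through $\sigma_M^2$. The minimax designs are therefore
those for \textsc{ls}, with $\sigma_M^2$ in the role of the error variance.

\section{Comparisons and discussion}\label{sec:discussion}

The obstacle in any proof of Theorem \ref{thm:main} is that an expansion of
(\ref{meqn}) is useful only near $\bs{\theta}_0$, whereas $\hat{\bs{\theta}}_n$
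is not known beforehand to lie there. The earlier arguments meet this obstacle
in three ways.

The first is to locate the estimate, and to linearize afterwards. This is the
plan of \citet{ym79}, \citet{szf20} and \citet{hw26}, and it calls for a
separate analysis of the estimating function at each stage. We expand once, and
$\sqrt{n}$-consistency is a consequence of the result.

The second, that of \citet{hp93}, is to integrate $\psi$ to a convex criterion
and approximate this by a quadratic. Their Lemma 1 makes the approximation
uniform on compact sets; under C1) a third order expansion of the criterion
could serve instead. Their Lemma 2 then compares the two minimizers, by setting
the supremum of the error over a randomly centred ball against the growth of the
quadratic, for each radius. Our proof has no criterion function, no supremum
over parameter values and no family of balls. The single display
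(\ref{chain}) takes the place of both lemmas, and gives the order of the
remainder in (\ref{represent}) as well.

The third, that of \citet{k18}, is to construct a root near $\bs{\theta}_0$ by a
contraction. One must control the Jacobian throughout a ball, and then show that
the root so constructed is the given estimate. Lemma \ref{lem:key} applies to
every root from the outset.

These methods were devised for wider classes of problems. The convexity method,
in particular, handles discontinuous scores such as that of $L_1$ estimation,
which C1) excludes and which we do not treat. Huber's score is also excluded by
C1), but is covered by a small change in our proof; see Remark \ref{rem:huber}.

\appendix
\section*{Appendix: Proofs}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{subsection}{0}\renewcommand{\thesubsection}{A.\arabic{subsection}}

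The following lemma involves no probability. In it, $\hat{\bs{v}}$ stands for
the standardized estimate, $\bs{w}$ for its linear approximation, and
$\bs{w}+\bs{d}$ for the point between them at which we shall expand.

\begin{lemma}\label{lem:key}
Let $g$ be non-decreasing, let $\sum_k\bs{z}_k\bs{z}_k^{\T}=\bs{I}_p$, and
suppose that
\begin{equation}
\sum_k g(\varepsilon_k+\tau_k-\bs{z}_k^{\T}\hat{\bs{v}})\bs{z}_k=\bs{0}_p.
\label{root}
\end{equation}
Define
\begin{equation*}
\bs{w}=\sum_k\{g(\varepsilon_k)+\tau_k\}\bs{z}_k,\qquad
\bs{d}=\frac{\hat{\bs{v}}-\bs{w}}{1+\|\hat{\bs{v}}-\bs{w}\|},\qquad
r_k=\tau_k-\bs{z}_k^{\T}(\bs{w}+\bs{d}).
\end{equation*}
Then $\|\bs{d}\|\leq\|\bs{L}\|$, where
$\bs{L}=\sum_k\{g(\varepsilon_k+r_k)-g(\varepsilon_k)-r_k\}\bs{z}_k$.
\end{lemma}

\noindent\textit{Proof}: With $\lambda=\|\hat{\bs{v}}-\bs{w}\|$ we have
$\hat{\bs{v}}=\bs{w}+\bs{d}+\lambda\bs{d}$, and the definitions give
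$\sum_k\{g(\varepsilon_k)+r_k\}\bs{z}_k=\bs{w}-(\bs{w}+\bs{d})=-\bs{d}$. Since
$g$ is non-decreasing, $x\,g(y-\lambda x)\leq x\,g(y)$ for all real $x$ and $y$.
Multiplying (\ref{root}) by $\bs{d}^{\T}$, we obtain
\begin{equation}
0=\sum_k(\bs{z}_k^{\T}\bs{d})\,g(\varepsilon_k+r_k-\lambda\bs{z}_k^{\T}\bs{d})
\leq\sum_k(\bs{z}_k^{\T}\bs{d})\,g(\varepsilon_k+r_k)
=\bs{d}^{\T}(\bs{L}-\bs{d}). \label{chain}
\end{equation}
Hence $\|\bs{d}\|^2\leq\|\bs{d}\|\,\|\bs{L}\|$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

By C1), $a>0$. Thus $g=\psi_\sigma/a$ is non-decreasing, with
$E[g'(\varepsilon)]=1$, $E[g^2(\varepsilon)]=\sigma_M^2$ and, by symmetry,
$E[g(\varepsilon)]=0$. Put
\begin{equation*}
\bs{z}_k=(n\bs{M}_n)^{-1/2}\bs{f}_k,\qquad
\hat{\bs{v}}=(n\bs{M}_n)^{1/2}(\hat{\bs{\theta}}_n-\bs{\theta}_0),\qquad
\bs{Z}=\sum_k g(\varepsilon_k)\bs{z}_k .
\end{equation*}
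Then $\sum_k\bs{z}_k\bs{z}_k^{\T}=\bs{I}_p$, and (\ref{meqn}) becomes
(\ref{root}), so that Lemma \ref{lem:key} applies. The leading term in
(\ref{represent}) is $\bs{Z}$, and since
$\sum_k\tau_k\bs{z}_k=\sqrt{n}\bs{M}_n^{-1/2}\bs{b}_n$, the remainder is
$\bs{\Phi}_n-\bs{Z}=\hat{\bs{v}}-\bs{w}$. By C2), (\ref{class}) and the
finiteness of $\chi$, there is a constant $c$ such that
\begin{equation}
\|\bs{z}_k\|\leq c/\sqrt{n}\quad\text{and}\quad|\tau_k|\leq c/\sqrt{n}
\quad\text{for all }k. \label{small}
\end{equation}

The summands of $\bs{Z}$ are independent, with zero means and with covariance
matrices summing to $\sigma_M^2\bs{I}_p$. As $\sum_k\|\bs{z}_k\|^2=p$, they
satisfy Lindeberg's condition: for each $\delta>0$,
\begin{equation*}
\sum_k\|\bs{z}_k\|^2
E\big[g^2(\varepsilon)I\big(\|\bs{z}_k\|\,|g(\varepsilon)|>\delta\big)\big]
\leq p\,E\big[g^2(\varepsilon)I\big(|g(\varepsilon)|>\delta\sqrt{n}/c\big)\big]
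\rightarrow0 .
\end{equation*}
These are the hypotheses of the Lindeberg--Feller theorem
\citep[Proposition 2.27]{vdv98}, by which
$\bs{Z}\overset{d}{\rightarrow}N(\bs{0}_p,\sigma_M^2\bs{I}_p)$.

It follows, using (\ref{small}), that
$\bs{w}=\bs{Z}+\sum_k\tau_k\bs{z}_k=O_p(1)$. Wherever the estimate may lie,
$\|\bs{d}\|<1$. Hence $\bs{w}+\bs{d}=O_p(1)$ and $\max_k|r_k|=O_p(n^{-1/2})$. By
Taylor's theorem
$g(\varepsilon_k+r_k)=g(\varepsilon_k)+g'(\varepsilon_k)r_k+q_k$ with
$|q_k|\leq m_2r_k^2/(2a)$, and so
\begin{equation}
\bs{L}=\sum_k\{g'(\varepsilon_k)-1\}\tau_k\bs{z}_k
-\Big[\sum_k\{g'(\varepsilon_k)-1\}\bs{z}_k\bs{z}_k^{\T}\Big](\bs{w}+\bs{d})
+\sum_kq_k\bs{z}_k. \label{taylor}
\end{equation}
Each element of the first two sums has $n$ independent terms with mean zero,
uniformly $O(n^{-1})$ by (\ref{small}) and the boundedness of $g'$. It therefore
has variance $O(n^{-1})$, and is $O_p(n^{-1/2})$. The third sum has $n$ terms,
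uniformly $O_p(n^{-3/2})$. Thus $\|\bs{d}\|\leq\|\bs{L}\|=O_p(n^{-1/2})$, and
\begin{equation*}
\|\bs{\Phi}_n-\bs{Z}\|=\|\hat{\bs{v}}-\bs{w}\|
=\frac{\|\bs{d}\|}{1-\|\bs{d}\|}=O_p(n^{-1/2}).
\end{equation*}
This is (\ref{represent}), and (\ref{AN}) follows.\hfill$\square$

\begin{remark}\label{rem:huber}
The second derivative was used only to bound $q_k$. Suppose that $\psi$ is odd,
non-decreasing and Lipschitz, that $\psi_\sigma$ is almost surely differentiable
at $\varepsilon$, and that $a>0$. This admits Huber's score when the errors have
no mass at its corners. The variables
\begin{equation*}
\omega_n(\varepsilon)=\sup_{0<|r|\leq n^{-1/4}}
\left|\frac{g(\varepsilon+r)-g(\varepsilon)}{r}-g'(\varepsilon)\right|
\end{equation*}
are uniformly bounded and tend to zero almost surely, so that
$E[\omega_n(\varepsilon)]\rightarrow0$. With probability tending to one,
$|q_k|\leq|r_k|\,\omega_n(\varepsilon_k)$ for all $k$. The third sum in
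(\ref{taylor}) is then $O_p(n^{-1})\sum_k\omega_n(\varepsilon_k)=o_p(1)$, and
Theorem \ref{thm:main} holds with remainder $o_p(1)$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:scale}}

Define $g$, $\bs{z}_k$, $\hat{\bs{v}}$ and $\bs{Z}$ as in \S\ref{app:main}, and
put $t=\sigma/\hat{\sigma}_n=1+o_p(1)$. Now (\ref{root}) holds for the
non-decreasing function $x\mapsto g(tx)$. Let $\bs{w}$, $\bs{d}$, $r_k$ and
$\bs{L}$ be the quantities in Lemma \ref{lem:key} for this function. With
$\bs{Z}(s)=\sum_kg(s\varepsilon_k)\bs{z}_k$ we have
$\bs{w}=\bs{Z}(t)+\sum_k\tau_k\bs{z}_k$ and
$\bs{\Phi}_n-\bs{Z}(t)=\hat{\bs{v}}-\bs{w}$.

For fixed $s$, the terms of
$\bs{Z}'(s)=\sum_k\varepsilon_kg'(s\varepsilon_k)\bs{z}_k$ are independent, and
have mean zero because $g'$ is even. Hence
$E\|\bs{Z}'(s)\|^2\leq p(m_1/a)^2E[\varepsilon^2]$, and
$\int_0^2\|\bs{Z}'(s)\|^2ds$ has bounded expectation. On the event $t\leq2$,
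whose probability tends to one, the Cauchy--Schwarz inequality gives
\begin{equation}
\|\bs{Z}(t)-\bs{Z}\|^2\leq|t-1|\int_0^2\|\bs{Z}'(s)\|^2ds=o_p(1).
\label{scalestep}
\end{equation}
So once again $\bs{w}+\bs{d}=O_p(1)$ and $\max_k|r_k|=O_p(n^{-1/2})$.

With $h(x)=g(tx)-g(x)$,
\begin{equation*}
\bs{L}=\sum_k\{g(\varepsilon_k+r_k)-g(\varepsilon_k)-r_k\}\bs{z}_k
+\sum_k\{h(\varepsilon_k+r_k)-h(\varepsilon_k)\}\bs{z}_k .
\end{equation*}
The first sum has the form (\ref{taylor}), and is $O_p(n^{-1/2})$ because the
bound there required of $\bs{w}+\bs{d}$ only that it be $O_p(1)$. Since
$|h'(x)|\leq|t-1|(m_1+m_2|x|)/a$, the norm of the second is at most
\begin{equation*}
|t-1|\,O_p(n^{-1})\sum_k(1+|\varepsilon_k|+|r_k|)=o_p(1).
\end{equation*}
By Lemma \ref{lem:key}, $\bs{d}=o_p(1)$, whence $\hat{\bs{v}}-\bs{w}=o_p(1)$.
Together with (\ref{scalestep}) this gives $\bs{\Phi}_n=\bs{Z}+o_p(1)$, and the
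limit of $\bs{Z}$ was found in \S\ref{app:main}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:loss}}

We have $\bs{M}_n=\bs{F}^{\T}\bs{D}\bs{F}$ and
$\bs{b}_n=\bs{F}^{\T}\bs{D}\bs{\tau}$. As $\bs{F}$ is $\bs{Q}$ times an
invertible matrix, $\bs{F}\bs{M}_n^{-1}\bs{F}^{\T}=\bs{Q}\bs{R}^{-1}\bs{Q}^{\T}$.
The matrix $\bs{B}=\bs{R}^{-1}\bs{Q}^{\T}\bs{D}-\bs{Q}^{\T}$ satisfies
$\bs{B}\bs{Q}=\bs{0}$ and $\bs{B}\bs{B}^{\T}=\bs{U}-\bs{I}_p$. For
$\tau\in\Upsilon$ we have $\bs{Q}^{\T}\bs{\tau}=\bs{0}_p$, and so
\begin{equation*}
\text{\textsc{aimse}}(\xi_n|\tau)=\|\bs{\tau}\|^2+\|\bs{B}\bs{\tau}\|^2
+(\sigma_M^2/n)\,tr\,\bs{R}^{-1}.
\end{equation*}
Since $\bs{B}\bs{Q}=\bs{0}$ and $N>p$, the spectral norm of $\bs{B}$ is attained
at a unit vector orthogonal to the columns of $\bs{Q}$. The maximum over
$\Upsilon$ of the first two terms is therefore
$(\kappa^2/n)(1+ch_{\max}\bs{B}\bs{B}^{\T})=(\kappa^2/n)\,ch_{\max}\bs{U}$.
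\hfill$\square$

\end{document}
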